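# Sharp Moment Thresholds for $L_q$-Stable Agnostic Sparse Learning with Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

On a fixed support, empirical risk minimization with a strongly convex Lipschitz loss is $L_q$-stable at rate $1/N$ for every $q$. Yuan & Li (2023) obtain sparse excess risk bounds by combining such an estimate with a union bound over supports. We determine how far the estimate extends to a learner that selects its own support. We consider possibly randomized learners that return a $k$-sparse vector in the unit ball and are consistent against the best $\bar k$-sparse vector, uniformly over data distributions, in a fixed dimension $d\ge\max\{k,2\bar k\}+\bar k$. For $q>1$, worst-case $L_q$-stability $O(1/N)$ is achievable **if and only if $q<r$**. Here $r=k-\bar k$ for the squared Euclidean loss, and $r=\lfloor k/\bar k\rfloor-1$ for the class of strongly convex Lipschitz losses. For the squared loss with $k>\bar k$, among learners with excess risk at most $N^{-1/3}$ and failure probability at most $N^{-k}$, we also find the optimal rate in $N$ for every $q$, up to logarithmic factors at two values of $q$. The lower bounds come from a quantitative degree argument, and the upper bounds from two explicit randomized algorithms.

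## 1 Introduction

Algorithmic stability explains generalization through the effect of one training example on the learned model. For uniformly stable algorithms with bounded losses, this explanation is now tight. The bounds of Bousquet & Elisseeff (2002) were sharpened by Feldman & Vondrák (2019) and Bousquet et al. (2020). Nguyen-Cung & Nguyen (2026) removed the last logarithmic factor, and Dewasurendra (2026) gave a matching lower bound.

Many algorithms are not uniformly stable. The notion of $L_q$-stability (Celisse & Guedj, 2016) asks only that the $q$-th moment of the change in loss be small. Yuan & Li (2023) showed that this weaker notion yields nearly the same moment bounds as uniform stability. Their motivating application is sparse learning under possible misspecification, where a $k$-sparse output competes with the best $\bar k$-sparse model.

In that application, stability is proved for the empirical risk minimizer (ERM) on each *fixed* support, and the selection of the support is handled by a union bound. One would prefer to apply the theory to the sparse learner itself. There is some reason for hope: moments tolerate rare jumps, random tie-breaking makes jumps rare, and the relaxation $k>\bar k$ leaves room to exchange coordinates gradually. This leads to the following question:

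> *Can a learner that selects its own support have the same $L_q$-stability rate as ERM on a fixed support?*

We show that it can for a bounded range of moments only, and we determine that range. For the squared loss, each extra coordinate buys one moment. For general strongly convex losses, each moment costs $\bar k$ coordinates.

**Notation.** The sample $S=(Z_1,\dots,Z_N)$ is i.i.d., and $S^{(i)}$ is obtained by resampling $Z_i$. Two samples are *neighbors* if they differ in at most one position. We write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$ for a random variable. For a vector, $\|\cdot\|$ is the Euclidean norm, $|\cdot|$ is the maximum norm, and $\|\cdot\|_0$ counts nonzero entries. The all-ones vector is $\mathbf 1$, and $t_+=\max\{t,0\}$. In the lower bounds, the constants $c,C$ and those in $\lesssim$ depend only on $k,\bar k$ unless stated otherwise. In the upper bounds they may also depend on $d$ and $q$.

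### 1.1 Setup and Prior Results

**Problem setup.** Throughout, $1\le\bar k\le k$, $d\ge\max\{k,2\bar k\}+\bar k$, and $\mathcal W$ is the closed unit ball of $\mathbb R^d$. For a loss $\ell:\mathcal W\times\mathcal Z\to\mathbb R^+$, put
$$R(w)=\mathbb E\,\ell(w;Z),\qquad R_S(w)=\frac1N\sum_{i=1}^N\ell(w;Z_i).$$
We consider distributions with finite risk. A *$k$-sparse learner* maps $S$ and an independent random seed to $A(S)\in\mathcal W$ with $\|A(S)\|_0\le k$. It need not be symmetric or efficient.

**Definition 1 (Accuracy).** *A learner is $(\epsilon,\delta)$-accurate if, for every data distribution,*
$$\mathbb P\Big(R(A(S))-\min_{w\in\mathcal W,\ \|w\|_0\le\bar k}R(w)>\epsilon\Big)\le\delta .$$
*A sequence of learners is consistent if it is $(\epsilon_N,\delta_N)$-accurate with $\epsilon_N,\delta_N\to0$. A learner is strongly accurate if it is $(N^{-1/3},N^{-k})$-accurate.*

**Definition 2 (Worst-case $L_q$-stability).** *With an independent test point $Z$ and the same seed in both runs, let*
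$$\gamma_q(A)=\sup_P\max_{i\in[N]}\big\|\ell(A(S);Z)-\ell(A(S^{(i)});Z)\big\|_q ,$$
*where $P$ ranges over data distributions.*

Yuan & Li also allow $Z$ to depend on the sample. Our lower bounds need only independent $Z$, while our upper bounds hold for any $Z$.

We study two settings, each with its own *critical exponent* $r$.

- **(Q)** The loss is $\ell(w;z)=\frac12\|w-z\|^2$ with $\mathcal Z=\mathcal W$, and $r=k-\bar k$.
- **(G)** The loss is any function that is $1$-strongly convex and $3$-Lipschitz in $w$, and $r=\lfloor k/\bar k\rfloor-1$.

**Prior results.** For an algorithm with $L_q$-stability $\gamma_q$ and loss moments bounded by $M_q$, Yuan & Li (2023, Theorem 2) give, for $q\ge2$,
$$\|R(A(S))-R_S(A(S))\|_q\lesssim q\gamma_q\log N+M_q\sqrt{q/N}.\tag{1}$$
An exponential bound at confidence $1-\delta$ uses $q\approx\log(1/\delta)$. Both of our settings satisfy their Assumptions 3–5, with strong convexity holding for every sample and gradients read as subgradients. Their Lemma 1 then gives $\gamma_q=O(1/N)$ for ERM on a fixed support, for all $q$. The guarantee in their Theorem 4, with empirical sub-optimality $O(N^{-1/2})$, implies strong accuracy for large $N$.

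Two earlier negative results are closest to ours. Xu et al. (2012) showed that algorithms which discard redundant features cannot have vanishing uniform stability. Liu & Barber (2020, Lemma 2 and Theorem 2) showed that iterating a continuous thresholding operator cannot guarantee optimality against sparser vectors, whatever the relaxation. Neither result bounds finite moments for randomized learners.

On the positive side, Chakraborty et al. (2026) obtain a sparse, worst-case stable estimator of a mean that is itself sparse. The obstruction studied here comes from competing with the best sparse model when the truth need not be sparse.

### 1.2 Our Contribution

For $r\ge1$, define the rate exponent $\beta$ and an auxiliary exponent $\vartheta$ as follows.

| | $1\le q\le r$ | $r\le q\le r+1$ | $q\ge r+1$ |
|---|---|---|---|
| $\beta=\beta_r(q)$ | $1$ | $\dfrac{q}{2q-r}$ | $\dfrac{r+1}{q+1}$ |
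| $\vartheta=\vartheta_r(q)$ | $0$ | $\dfrac{q-r}{2q-r}$ | $\dfrac1{q+1}$ |

Our results for $r\ge1$ are the following.

- In Section 2, we prove an oscillation inequality for maps on a grid (Theorem 1). It yields lower bounds for all sparse learners, in (Q) and for an explicit loss in (G) (Theorem 2). Consistency alone forces $N\gamma_q\to\infty$ when $q\ge r$ and $q>1$. Strong accuracy forces $\gamma_q\gtrsim_q N^{-\beta_r(q)}$ and rules out vanishing uniform stability.
- In Section 3, we construct learners whose empirical risk is almost surely at most that of the best $\bar k$-sparse vector. In (Q) they attain $N^{-\beta_r(q)}$ for every $q$, up to a logarithmic factor at $q\in\{r,r+1\}$ (Theorem 3). In (G) they attain $1/N$ for all $q<r$ (Theorem 4).

Sharpness refers to the threshold in $q$ and to the dependence on $N$. We do not optimize the dependence on $d$. In (G), we determine the threshold but not the exact rate above it.

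## 2 Lower Bounds on the $L_q$-Stability of Sparse Learners

In this section $r\ge1$, $m=r+1$ and $n=r+2$. Both settings contain the following problem: approximate a probability vector $p\in\mathbb R^n$ by a vector that has a zero entry, and do at least as well as keeping only the largest entry of $p$.

### 2.1 An Oscillation Inequality for Maps on a Grid

Fix the constants
$$a=\frac1{8n^2},\qquad\kappa=\frac1{4n^3},\qquad c_1=\frac1{12n^2}.$$
Let $c^0\in\mathbb Z_{\ge0}^n$ have sum $N$ and entries within $1$ of $N/n$. For $x\in\mathbb R^m$ put
$$p(x)=\frac1N\Big(c^0+\sum_{j=1}^m x_j(e_j-e_{j+1})\Big),$$
and define two simplices
$$\Omega=\{x:\min_jp_j(x)\ge a\},\qquad\Omega^+=\{x:\min_jp_j(x)\ge a/2\}.$$
Integer points $x$ index empirical distributions, and $x=0$ is the point where all symbols are nearly tied.

Take an integer mesh size $b\ge1$ and a radius $T_0$ with
$$b\le c_1T_0,\qquad T_0\le c_1N.\tag{2}$$
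Let $\Lambda=v+b\mathbb Z^m$ with $v\in\{0,\dots,b-1\}^m$. A *cell* is a closed cube of this grid that meets $\Omega$. By (2), all cells lie in $\Omega^+$. We write $|Q|=\min_{x\in Q}|x|$ for the distance from a cell $Q$ to the origin.

**Definition 3 (Admissible map).** *A map $f:\Lambda\cap\Omega^+\to[0,\infty)^n$ is admissible if, at every point $x$ of its domain:*

- *(A1) $\min_jf_j(x)=0$, and $f_j(x)=0$ whenever $p_j(x)\le2a$;*
- *(A2) $\sum_if_i(x)\ge\kappa$;*
- *(A3) $\sum_{i\ne j}f_i(x)\ge\kappa|x|/N$ whenever $|x|\ge T_0$ and $p_j(x)\le1/n$.*

Let $\omega(Q)$ be the maximum of $|f(x)-f(x')|$ over vertices $x,x'$ of $Q$. Call $Q$ *rough* if $|Q|\ge T_0$ and $\omega(Q)\ge\kappa|Q|/(nN)$. Let $\mathcal N_T$ be the number of rough cells with $T\le|Q|<2T$. The following theorem is proved in Appendix B.1.

**Theorem 1.** *Under (2), every admissible map satisfies at least one of the following, where $c>0$ depends only on $r$:*

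*(I) $\mathcal N_T>c_1T/b$ for some $T\in\{T_0,2T_0,4T_0,\dots\}$;*

*(II) $\displaystyle\max_{|Q|\le4T_0}\omega(Q)\ge\kappa/n$ and $\displaystyle\sum_{|Q|\le4T_0}\omega(Q)^r\ge c\,T_0/b$.*

**Remark 1.** Conditions (A1) and (A2) force a jump somewhere. A randomized learner could place a single jump at a random location, where it would rarely be seen. Condition (A3) forbids relying on one below-average coordinate, and this limits that strategy. Either the jump stays near the tie, as in (II), or there are as many rough cells as along a curve, as in (I). A curve in $\mathbb R^m$ has codimension $r$, which is the source of the critical exponent.

### 2.2 Stability Lower Bounds

In (G), let $u_1,\dots,u_n$ be the normalized indicator vectors of $n$ disjoint blocks of $\bar k$ coordinates, and let $\mathcal V$ be their span. The hard loss is
$$\ell(w;z)=\tfrac12\|w-z\|^2+\tfrac12\operatorname{dist}(w,\mathcal V),\qquad z\in\mathcal W.\tag{3}$$
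Our main lower bound is proved in Appendix B.2.

**Theorem 2.** *Consider (Q), or (G) with the loss (3), and suppose $r\ge1$. There is $L_0=L_0(k,\bar k)$ with the following property. Let $A$ be any $(\epsilon,\delta)$-accurate $k$-sparse learner such that*
$$L:=\min\{N,\ \epsilon^{-3},\ \delta^{-1/(r+1)}\}\ge L_0.$$

*(a) For every $q\ge1$,*
$$\gamma_q(A)\ge c_q\,\frac{L^{1-\beta_r(q)}}N .$$
*Here $c_q>0$ depends only on $k,\bar k,q$, and it can be chosen independent of $q$ for $q\ge r+1$.*

*(b) If $r\ge2$, then*
$$\gamma_r(A)\gtrsim\frac1N\Big(\frac{\log L}{\log\log L}\Big)^{1/r}.$$

**Remark 2.** Consistency gives $L\to\infty$. Strong accuracy gives $L=N$, because $r+1\le k$. The hard distribution is supported on $r+3$ fixed points, and its weights may depend on $A$, $N$ and $q$.

**Remark 3.** If $r=0$, regard the learner as $(\bar k+1)$-sparse in (Q) or as $2\bar k$-sparse in (G). The bounds for $r=1$ then apply.

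### 2.3 Consequences for Exponential Bounds

To derive exponential tails, Yuan & Li (2023, Eq. (7)) consider the condition that, for every $t\in(0,1)$, with probability at least $1-t$,
$$|\ell(A(S);Z)-\ell(A(S^{(i)});Z)|\le a_1\log(e/t)+a_2\sqrt{\log(e/t)}.\tag{4}$$
Integrating this tail gives $\gamma_q\lesssim a_1q+a_2\sqrt q$. Taking $q=\log N$ in Theorem 2(a), and using $N^{-(r+1)/(q+1)}\ge e^{-(r+1)}$, gives the following.

**Corollary 1.** *In the settings of Theorem 2 and for large $N$, every strongly accurate $k$-sparse learner has $\gamma_{\log N}(A)\gtrsim1$. In particular, its uniform stability is bounded away from zero. If (4) holds for all distributions, then $a_1\log N+a_2\sqrt{\log N}\gtrsim1$.*

**Remark 4.** Thus (1) is vacuous at $q=\log N$ when applied with the worst-case stability of the whole learner. The reduction to fixed supports in Yuan & Li's analysis cannot be replaced by an all-moment stability lemma for a better algorithm.

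## 3 Upper Bounds via Inexact $L_0$-ERM

We construct $k$-sparse learners that satisfy, for every $S$ and almost every seed,
$$R_S(A(S))\le\min_{w\in\mathcal W,\ \|w\|_0\le\bar k}R_S(w).\tag{5}$$
This is the sub-optimality requirement of Yuan & Li's inexact $L_0$-ERM oracle, with zero error. Unlike that oracle, our learners do not refit on the selected support. By Lemma 1 in Appendix A, (5) implies strong accuracy for large $N$.

We bound the argument stability
$$\bar\gamma_q(A)=\sup_{S,S'\text{ neighbors}}\big(\mathbb E\|A(S)-A(S')\|^q\big)^{1/q},$$
where the expectation is over the common seed. Clearly $\gamma_q\le3\bar\gamma_q$. For $j\ge1$ and $M\ge2$, put
$$\Phi_{j,q}(M)=\begin{cases}M^{-1},&q<j,\\ M^{-1}(\log M)^{1/q},&q=j,\\ M^{-j/q},&q>j.\end{cases}$$

### 3.1 The Squared Loss

**Algorithm 1: Randomized two-level thresholding.** The input is $S$ and a parameter $\rho\in[2/N,1]$.

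1. Compute the sample mean $\bar z$. Draw $\xi_1,\dots,\xi_d$ independently and uniformly from $[1,1+\nu]$, where $\nu=\rho/(3\bar k)$.
2. Form the scores $X_j=\xi_j|\bar z_j|$, with order statistics $X_{(1)}\ge X_{(2)}\ge\cdots$.
3. For $i\in\{\bar k,\bar k+1\}$, set $w^i_j=\pi^i_j\bar z_j$, where
$$\pi^i_j=\min\Big\{1,\frac{(X_j-X_{(k+1)})_+}{X_{(i)}-X_{(k+1)}}\Big\}.$$
If $X_{(i)}=0$, use $\pi^i_j=\mathbb 1\{X_j>0\}$ instead.
4. Return $(1-\rho)w^{\bar k}+\rho\,w^{\bar k+1}$.

Positive scores are almost surely distinct, so the algorithm is well defined when $k>\bar k$. See Appendix C.1 for the proof of the next result.

**Theorem 3.** *In (Q) with $r\ge1$, Algorithm 1 is $k$-sparse and satisfies (5). For every $q\ge1$,*
$$\bar\gamma_q\lesssim\Phi_{r+1,q}(\rho N)+\rho\,\Phi_{r,q}(\rho N).$$
*With $\rho=N^{-\vartheta_r(q)}$, this is $O(N^{-\beta_r(q)})$ for $q\notin\{r,r+1\}$. At those two values there is an extra factor $(\log N)^{1/q}$.*

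**Remark 5.** For example, take $\bar k=1$ and $k=4$. For $q=2,3,4,5,6$, the best possible $\gamma_q$ of a strongly accurate learner is $N^{-1},N^{-1},N^{-4/5},N^{-2/3},N^{-4/7}$, up to logarithms at $q=3,4$. At $q=3$ an unbounded extra factor is necessary.

### 3.2 General Strongly Convex Losses

Here we mix the ERMs of $m=r+1=\lfloor k/\bar k\rfloor$ supports. Mixing two well-separated, nearly optimal vectors lowers a strongly convex risk, and this gain pays for randomizing the selection.

Let $I,J$ range over the $K=\binom d{\bar k}$ supports of size $\bar k$. Let $w_J$ minimize $R_S$ over the vectors in $\mathcal W$ supported on $J$. Put $F_J=2R_S(w_J)$, and let $*$ be a support that minimizes $F_J$. Define
$$E_J=F_J-F_*,\qquad D_{IJ}=\|w_I-w_J\|,$$
$$s_{IJ}=\Big(D_{IJ}-\frac{(F_J-F_I)_+}{D_{IJ}}\Big)_+,\qquad\sigma=\min_I\max_Js_{IJ},$$
with $s_{IJ}=0$ if $D_{IJ}=0$. The number $s_{IJ}$ is a guaranteed descent slope from $w_I$ toward $w_J$ whenever it is positive.

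Let $D^\circ_{IJ}$ be the minimum, over chains of supports from $I$ to $J$, of the largest $D$-step in the chain. It satisfies the ultrametric inequality, and $D_{IJ}/K\le D^\circ_{IJ}\le D_{IJ}$.

**Algorithm 2: Randomized pair mixing.** Set $\lambda=1/(16K)$ and $\zeta=\lambda/64$. If $\sigma=0$, return $w_*$. Otherwise proceed as follows.

1. For each support $J$, create a *core* item $J^{\rm c}$ and a *helper* item $J^{\rm h}$, with weights
$$x(J^{\rm c})=\Big(1-\frac{E_J}{\zeta^2\sigma^2}\Big)_+,\qquad x(J^{\rm h})=\frac18\max_I\ x(I^{\rm c})\min\Big\{1,\Big(\frac{2s_{IJ}}\sigma-1\Big)_+\Big\}.$$
2. Set $\varrho(I^{\rm c},J^{\rm c})=\min\{1,D^\circ_{IJ}/(\lambda\sigma)\}$. Set $\varrho=1$ between a core and a helper, and $\varrho=0$ between two helpers.
3. Assign points to pairs of items by
$$v(I^{\rm c},J^{\rm c})=\tfrac12(w_I+w_J),\qquad v(I^{\rm c},J^{\rm h})=w_I+\operatorname{Proj}(w_J-w_I),$$
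where $\operatorname{Proj}$ projects onto the centered ball of radius $\sigma/8$.
4. Draw independent uniform $\xi_i\in[1,\sqrt2]$ for the items. Put
$$\phi(i,j)=x(i)x(j)\varrho(i,j),\qquad\tilde\phi(i,j)=\xi_i\xi_j\phi(i,j),\qquad H_i=\max_j\tilde\phi(i,j).$$
With the $H_i$ in decreasing order, let $\tau=\max\{H_{(m+1)},H_{(1)}/2\}$.
5. Return the average of the points $v(i,j)$ over unordered pairs, with weights proportional to $(\tilde\phi(i,j)-\tau)_+$.

The next theorem is proved in Appendix C.2.

**Theorem 4.** *For every loss in (G) with $r\ge1$, Algorithm 2 is almost surely well defined, is $k$-sparse, and satisfies (5). For every $q\ge1$, it has $\bar\gamma_q\lesssim\Phi_{r,q}(N)$, with a constant independent of the loss.*

**Remark 6.** Algorithm 2 enumerates all supports, and its constant is polynomial in $K$ for fixed $k$. It establishes the threshold and is not meant as a practical method.

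Theorems 2–4 and Remark 3 together answer the question of the introduction.

**Corollary 2 (Moment threshold).** *Let $q>1$, and fix $k,\bar k,d$ as in Section 1.1.*

*(a) In (Q), a consistent $k$-sparse learner with $\gamma_q=O(1/N)$ exists if and only if $q<k-\bar k$.*

*(b) Such a learner exists for every loss in (G) if and only if $q<\lfloor k/\bar k\rfloor-1$.*

## 4 Conclusion

In the two settings studied here, the $1/N$ stability of fixed-support ERM extends to consistent support-selecting learners for exactly those moments $q>1$ that lie below a threshold set by the sparsity relaxation. In particular, for each integer $r\ge2$ there is an elementary problem that is learnable with $L_q$-stability $O(1/N)$ for all $q<r$ and for no $q\ge r$. Three questions remain open: the exact logarithms at $q\in\{r,r+1\}$, the best dependence on $d$, and the rate in (G) for $q>r$. For strongly accurate learners, that rate lies between $N^{-\beta_r(q)}$ and $N^{-r/q}$.

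## A Preliminaries

We use the Brouwer degree (Deimling, 1985, Chapter 1). Let $U\subset\mathbb R^m$ be bounded and open, let $\Psi:\overline U\to\mathbb R^m$ be continuous, and let $y\notin\Psi(\partial U)$. The integer $\deg(\Psi,U,y)$ has the following properties.

- It is zero if $\Psi=y$ has no solution in $U$. It is $\pm1$ for an affine bijection with a solution in $U$.
- It is additive over disjoint open subsets of $U$ that together contain all solutions.
- It is constant along homotopies of $(\Psi,y)$ that keep $y\notin\Psi(\partial U)$.

Moving $y$ to infinity along a ray gives the following consequence.

**Proposition 1.** *If $\Psi(\partial U)$ misses a closed ray starting at the origin, then $\deg(\Psi,U,0)=0$.*

**Lemma 1.** *In (Q) and (G), a learner satisfying (5) is strongly accurate for all large $N$.*

*Proof.* The function $\ell(w;z)-\ell(0;z)$ is bounded by $3$ in absolute value and is $3$-Lipschitz in $w$. Apply Hoeffding's inequality on a $1/N$-net of $\mathcal W$ of size at most $(3N)^d$. With probability at least $1-N^{-k}$, the empirical and population means of this function differ by $O(\sqrt{\log N/N})$ uniformly in $w$. By (5), the excess risk has the same order. □

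**Lemma 2.** *(a) For $u,u'\ge0$ and $D,D'>0$,*
$$\big|\min\{1,u/D\}-\min\{1,u'/D'\}\big|\le(|u-u'|+|D-D'|)/D.$$

*(b) Let $\xi$ be uniform on $[1,1+\nu]$ with $\nu\le1$. For $c\ge0$, $x>0$ and $0<u\le1/2$, we have $\mathbb P((1-u)x\le c\xi\le x)\le4u/\nu$.*

*(c) If $0\le X\le2$ and $\mathbb P(X>t)\lesssim(Mt)^{-j}$ for all $t>0$, then $\|X\|_q\lesssim\Phi_{j,q}(M)$.*

*Proof.* For (a), changing the numerator costs at most $|u-u'|/D$. Changing the denominator then costs at most $|D-D'|/\max\{D,D'\}$. For (b), the event is empty unless $c>0$ and $x/c\le4$, and it confines $\xi$ to an interval of length $ux/c$. For (c), evaluate $\int_0^2qt^{q-1}\min\{1,C(Mt)^{-j}\}\,dt$. □

Finally, we always have $\vartheta\le1/3$. For $q>r$, direct substitution gives
$$M=L^{1-\vartheta}\quad\Longrightarrow\quad M^{1-r/q}=L\,M^{-\min\{1,(r+1)/q\}}=L^{1-\beta}.\tag{6}$$

## B Proofs for Section 2

Put $\Theta(x)=|p(x)-\mathbf 1/n|$. Since $x_j=\sum_{i\le j}(Np_i(x)-c_i^0)$, we have $|x|\le N$ on $\Omega^+$, and
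$$|p(x)-p(x')|\le\frac{2|x-x'|}N,\qquad\Theta(x)\ge\frac{|x|}{2nN}\quad\text{if }|x|\ge2n.\tag{7}$$
The entries of $p-\mathbf 1/n$ sum to zero, so
$$\min_jp_j\le\frac{1-\Theta}n,\qquad\max_jp_j\ge\frac{1+\Theta}n.\tag{8}$$
Note that (2) implies $T_0\ge T_0/b\ge12n^2$.

### B.1 Proof of Theorem 1

Assume that (I) fails. We prove (II).

**Step 1: the total degree.** Extend $f$ to a continuous map $g$ by multilinear interpolation on each cell. Each value of $g$ on a cell $Q$ is a convex combination of the vertex values. Hence, on $Q$,
$$g\ge0,\qquad\sum_ig_i\ge\kappa,\qquad\min_ig_i\le\omega(Q).\tag{9}$$
By (A1) and (7), $g_j=0$ on the facet $\{p_j=a\}$ of $\Omega$.

Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp\cong\mathbb R^m$, and put $\Psi=\Pi g$. On $\partial\Omega$, for $t\in[0,1]$, the vector $(1-t)g+t(p-a\mathbf 1)$ has a zero entry and a positive sum. Its projection is therefore nonzero. The map $\Pi p$ is an affine bijection with its zero inside $\Omega$. Thus
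$$\deg(\Psi,\operatorname{int}\Omega,0)=\pm1.$$
At a zero of $\Psi$, all entries of $g$ are equal. By (9), every cell containing such a zero has $\omega(Q)\ge\kappa/n$. Since $|Q|\le N$, that cell is rough if $|Q|\ge T_0$.

**Step 2: many box boundaries avoid rough cells.** Consider the boxes $B=v+[-lb,lb]^m$, for integers $l$ with $2T_0\le lb\le3T_0$. There are at least $T_0/b-1$ of them, and they lie in $\operatorname{int}\Omega$ by (2) and (7).

A cell containing a point outside $\operatorname{int}B$ has $|Q|\ge T_0$. A cell meeting $\partial B$ also has $|Q|<4T_0$. At most $3c_1T_0/b$ rough cells lie in this range, and each cell meets at most two of the box boundaries. So at least $T_0/(2b)$ boxes are *clean*, meaning that their boundary meets no rough cell.

**Step 3: rough clusters outside a clean box have degree zero.** Fix a clean box $B$. Let $\mathcal C$ be a connected component of the union of the rough cells that is disjoint from $B$. Choose a cell $Q_0$ of $\mathcal C$ with the largest $|Q_0|$, and a point $x_0\in Q_0$ with $|x_0|=|Q_0|$.

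Summing the bounds on $\mathcal N_T$ shows that $\mathcal C$ has at most $2c_1|x_0|/b$ cells. Every point of every cell touching $\mathcal C$ is therefore within $3c_1|x_0|=|x_0|/(4n^2)$ of $x_0$. Let $j$ minimize $p_j(x_0)$. By (7) and (8),
$$p_j(x_0)\le\frac1n-\frac{|x_0|}{2n^2N}.$$
Hence $p_j\le1/n$ on all cells touching $\mathcal C$.

Suppose that $x\in\mathcal C\cap\Omega$ and $\Psi(x)=t\,\Pi e_j$ with $t\ge0$. Then $g(x)=\lambda\mathbf 1+te_j$, where $\lambda=\min_ig_i(x)$. For any cell $Q$ containing $x$, condition (A3) at its vertices gives
$$(n-1)\lambda\ge\kappa|Q|/N.$$
In particular $\lambda>0$, so $x\notin\partial\Omega$. Also $\omega(Q)\ge\lambda$ by (9), so every cell containing $x$ is rough and belongs to $\mathcal C$. It follows that $x$ lies in $U_{\mathcal C}=\operatorname{int}(\mathcal C\cap\Omega)$.

Thus $U_{\mathcal C}$ contains all zeros of $\Psi$ in $\mathcal C\cap\Omega$, and $\Psi(\partial U_{\mathcal C})$ misses a closed ray. Proposition 1 gives $\deg(\Psi,U_{\mathcal C},0)=0$.

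By Step 1, every zero in $\Omega\setminus\operatorname{int}B$ lies in a rough cell. The component of that cell does not meet $\partial B$, so it is disjoint from $B$. Additivity now gives
$$\deg(\Psi,\operatorname{int}B,0)=\pm1.$$

**Step 4: nonzero degree forces oscillation.** The box $B$ contains a zero of $\Psi$, which proves the first part of (II).

By Proposition 1, $\Psi/\|\Psi\|$ maps $\partial B$ onto the unit sphere of $\mathbf 1^\perp$, which has dimension $r$. If $\omega(Q)<\kappa/(2n)$, then (9) gives $\|\Psi\|\ge\kappa/(4n)$ on $Q$. The image of $Q\cap\partial B$ then has diameter at most $C\omega(Q)$, and hence spherical measure at most $C\omega(Q)^r$. This measure bound also holds, trivially, if $\omega(Q)\ge\kappa/(2n)$. Therefore
$$\sum_{Q\cap\partial B\ne\emptyset}\omega(Q)^r\ge c.$$
Summing over the clean boxes counts each cell at most twice, and proves the second part of (II). □

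### B.2 Proof of Theorem 2

We first reduce both settings to one problem, and then turn the learner into a random admissible map. Throughout, $L_0$ is taken sufficiently large.

Let $\alpha=1/(2\sqrt{\bar k})$. In (G), use the block vectors $u_j$ and put $u_0=0$. In (Q), put $u_j=e_j$ for $j\in[n]$ and $u_0=2\alpha\sum_{i=n+1}^{k+1}e_i$, which has $\bar k-1$ nonzero entries. Define
$$z(j,\varsigma)=u_0+\alpha\varsigma u_j\in\mathcal W,\qquad j\in[n],\ \varsigma\in\{0,2\}.$$
Let $P_p$ be the law of $z(J,\varsigma)$, where the *symbol* $J$ has law $p$ and the *multiplier* $\varsigma$ is independent and uniform. Its mean is $u_0+\alpha\sum_jp_ju_j$.

For $w\in\mathcal W$, let $\tilde y_j=\langle w,u_j\rangle/\alpha$ for $j\in[n]$, and let $t=\min_j|\tilde y_j|$. Define
$$y_j(w)=\operatorname{sign}(\tilde y_j)(|\tilde y_j|-t),\qquad\Gamma_p(y)=\sum_{j=1}^ny_j(2p_j-y_j).$$
The vector $y(w)$ always has a zero entry, and $|y(w)|\le1/\alpha$.

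**Lemma 3.** *(a) If a $k$-sparse $w$ has $\bar k$-sparse excess risk at most $\epsilon\le\alpha^2$ under $P_p$, then $\Gamma_p(y(w))\ge\max_jp_j^2-2\epsilon/\alpha^2$.*

*(b) For all $w,w'\in\mathcal W$,*
$$|y(w)-y(w')|\le2\alpha^{-2}\max_{j,\varsigma}|\ell(w;z(j,\varsigma))-\ell(w';z(j,\varsigma))|.$$

*Proof.* For (a), call $2(R(0)-R(w))/\alpha^2$ the gain of $w$. We compare with the $\bar k$-sparse vector $u_0+\alpha p_ju_j$.

In (Q), this comparator has gain $4(\bar k-1)+p_j^2$. One of the first $k+1$ entries of $w$ vanishes. If that entry is in the support of $u_0$, the gain of $w$ is at most $4(\bar k-2)+1$, which contradicts $\epsilon\le\alpha^2$. Hence $t=0$, and the gain of $w$ is at most $4(\bar k-1)+\Gamma_p(y(w))$.

In (G), the comparator has gain $p_j^2$. Since $n\bar k>k$, the vector $w$ vanishes at a coordinate of some block. This gives $\operatorname{dist}(w,\mathcal V)\ge\alpha t/\sqrt{\bar k}=2\alpha^2t$. The gain of $w$ is thus at most $\Gamma_p(\tilde y)-2t$. This is at most $\Gamma_p(y(w))$, because $\sum_jp_j=1$ and $\|y(w)\|\le\|\tilde y\|$.

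For (b), the loss differences at $z(j,2)$ and at $z(j,0)$ differ by $2\alpha^2|\tilde y_j-\tilde y_j'|$ in absolute value. The map $\tilde y\mapsto y$ is $2$-Lipschitz in the maximum norm. □

We now couple all empirical distributions. Draw one uniform permutation of $[N]$, one sequence of $N$ multipliers, and one seed. For $x\in\mathbb Z^m\cap\Omega^+$, take the sorted word with symbol counts $Np(x)$, apply the permutation, and attach the multipliers. Call the resulting sample $S(x)$, and put $Y(x)=y(A(S(x)))$.

An *edge* is a pair $e=(x,x+e_j)$ of such points. Along it, exactly one symbol changes, from $j+1$ to $j$. We write $|e|=|x|$, and $\Delta_e$ for the increment along $e$. Call $x$ *good* if
$$\Gamma_{p(x)}(Y(x))\ge\max_jp_j(x)^2-\eta,\qquad\eta:=\frac{2\epsilon}{\alpha^2}+\frac{8n}{\alpha\sqrt N}.$$
Note that $\eta\lesssim L^{-1/3}$.

**Lemma 4.** *The expected number of points that are not good is at most $CN^m\delta$. For $T\ge\sqrt N$ and $q\ge1$,*
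$$\sum_{|e|\le T}\mathbb E|\Delta_eY|^q\le T^m(C\gamma_q)^q.$$

*Proof.* Fix $x_0\in\mathbb Z^m\cap\Omega^+$, and sample from $P_\theta$ with $\theta=p(x_0)$. Let $x\in\mathbb Z^m\cap\Omega^+$ satisfy $|x-x_0|\le\sqrt N$. Then
$$\mathrm{KL}(p(x)\|\theta)\le\sum_j\frac{(p_j(x)-\theta_j)^2}{\theta_j}\le\frac{8n}{aN}.$$
By Stirling's formula, the symbol counts equal $Np(x)$ with probability at least $cN^{-m/2}$. Given these counts, $S$ has the law of $S(x)$.

If $A(S(x))$ has excess risk at most $\epsilon$ under $P_\theta$, then $x$ is good. This follows from Lemma 3(a), $|p(x)-\theta|\le2/\sqrt N$ and $|Y|\le1/\alpha$. Hence
$$\delta\ge cN^{-m/2}\sum_{|x-x_0|\le\sqrt N}\mathbb P(x\text{ is not good}).$$

Next let $i$ be uniform on $[N]$. For an edge $e=(x,x+e_j)$, consider the event that $S$ has counts $Np(x)$, its $i$-th symbol is $j+1$, and the resampled point has symbol $j$ and the same multiplier. These events are disjoint for different edges. Each has probability at least $cN^{-m/2}$ when $|x-x_0|\le\sqrt N$.

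Given this event, the word with its marked position $i$ is uniform among words with counts $Np(x)$ and a marked symbol $j+1$. So $(S,S^{(i)})$ has the law of $(S(x),S(x+e_j))$. The test point takes each value $z(j',\varsigma)$ with probability at least $a/4$. Lemma 3(b) now gives
$$\gamma_q^q\ge c\,(\alpha^2/2)^qN^{-m/2}\sum_{e=(x,x+e_j):\ |x-x_0|\le\sqrt N}\mathbb E|\Delta_eY|^q.$$

Sum over a maximal $\sqrt N$-separated set of points $x_0$ with $|x_0|\le T$. Such a set has at most $C(T/\sqrt N)^m$ elements. For the first claim, take $T=N$. □

Define
$$f_j(x)=\min\{|Y_j(x)|,\ (p_j(x)-2a)_+\}.$$
This map always satisfies (A1).

**Lemma 5.** *At a good point, (A2) holds if $\eta\le\kappa$. If (2) holds and $\eta\le\kappa T_0/N$, then (A3) holds there too.*

*Proof.* We have $Y_i(2p_i-Y_i)\le\min\{2|Y_i|,p_i^2\}$. If $p_i\ge4a$, then $p_i^2\le2(p_i-2a)$. If $p_i<4a$, then $\Theta\ge1/(2n)$ and $p_i^2\le16a^2\le\Theta/(2n^3)$. In both cases,
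$$Y_i(2p_i-Y_i)\le2f_i+\frac{\Theta}{2n^3}.$$
Summing over $i$ gives $2\sum_if_i\ge n^{-2}-\eta-\frac1{2n^2}\ge2\kappa$, which is (A2).

Now suppose $|x|\ge T_0$ and $p_j\le1/n$. By (7), $\eta\le\Theta/(2n^2)$. By (8), $\max_ip_i^2-p_j^2\ge2\Theta/n^2$. The $j$-th term of $\Gamma_p(Y)$ is at most $p_j^2$, so
$$2\sum_{i\ne j}f_i\ge\frac{2\Theta}{n^2}-\eta-\frac\Theta{2n^2}\ge\frac\Theta{n^2}\ge\frac{2\kappa|x|}N.\qquad\square$$

*Proof of Theorem 2.*

**Step 1: the bound $\gamma_1\gtrsim1/N$.** For $j\in[n]$, let $x^j$ be the integer point with $Np_i(x^j)=\lfloor3aN/2\rfloor$ for all $i\ne j$. Join $x^1$ to $x^j$ by moving counts from symbol $1$ to symbol $j$, one at a time, through the intermediate symbols. This path has at most $nN$ edges.

Translate these paths by the integer vectors $v$ with $|v|\le aN/8$. They remain in $\Omega$, and $p_i(x^j+v)\le2a$ for $i\ne j$. Since $\delta\le L_0^{-m}$, Lemma 4 shows that the expected number of $v$ for which all the points $x^j+v$ are good is at least $cN^m$.

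For such a $v$, (A1) and (A2) give $|Y_j(x^j+v)|\ge\kappa$ for every $j$. But $Y(x^1+v)$ has a zero entry. So $Y$ has total variation at least $\kappa$ on one of the translated paths. Each edge occurs at most $n^2N$ times among all translates. Hence $\sum_e\mathbb E|\Delta_eY|\ge cN^{m-1}$, and Lemma 4 gives $\gamma_q\ge\gamma_1\ge c/N$. This proves (a) for $q\le r$.

**Step 2: a randomly shifted grid.** Put $X_e=|\Delta_ef|$, so that $X_e\le|\Delta_eY|+1/N$. Step 1 and Lemma 4 give
$$\sum_{|e|\le T}\mathbb EX_e^q\le T^m(C\gamma_q)^q\qquad(T\ge\sqrt N).\tag{10}$$
Choose the shift of $\Lambda$ uniformly and independently of everything else. A given edge lies on a grid line with probability $b^{-r}$, and it then belongs to at most $2^r$ cells. The oscillation $\omega(Q)$ is at most $m$ times the largest increment of $f$ along a one-dimensional side of $Q$. Each side consists of $b$ edges. Hölder's inequality and (10) therefore give
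$$\mathbb E\sum_{|Q|\le T}\omega(Q)^q\le(T/b)^m(Cb\gamma_q)^q\qquad(T\ge\max\{b,\sqrt N\}).\tag{11}$$

By Lemma 4, the probability that some grid point is not good is at most $C(N/b)^m\delta$. This is at most $1/4$ for $b\ge b_0:=\lceil C_1N/L\rceil$, where $C_1$ is a large constant. Thus $f$ is admissible with probability at least $3/4$ whenever
$$b_0\le b\le c_1T_0,\qquad\max\{\sqrt N,\ \eta N/\kappa\}\le T_0\le c_1N.\tag{12}$$

**Step 3: the case $q>r$.** Choose a constant $C_2\ge1$ with $\eta\le C_2\kappa L^{-1/3}$. Take $b=b_0$ and $T_0=N\min\{c_1,C_2L^{-\vartheta}\}$. Since $\vartheta\le1/3$ and $L_0\le L\le N$, condition (12) holds. Moreover $M:=T_0/b\asymp L^{1-\vartheta}$, with constants independent of $q$. By Theorem 1, one of (I) and (II) has probability at least $1/4$.

Suppose that (I) does. Markov's inequality and (11) give
$$\frac14\le\sum_T\frac b{c_1T}\Big(\frac{nN}{\kappa T}\Big)^q\Big(\frac{2T}b\Big)^m(Cb\gamma_q)^q\le\frac{(C'N\gamma_q)^qM^{r-q}}{1-2^{r-q}},$$
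where $T$ ranges over $T_0,2T_0,\dots$. Hence $N\gamma_q\ge c(1-2^{r-q})^{1/q}M^{1-r/q}$.

Suppose instead that (II) does. At most $CM^m$ cells have $|Q|\le4T_0$. On the event (II), Hölder's inequality gives
$$\sum_{|Q|\le4T_0}\omega(Q)^q\ge c^q\max\{1,M^{m-q}\}.$$
By (11), $b\gamma_q\ge cM^{-\min\{1,m/q\}}$. Since $N/b\asymp L$, this gives $N\gamma_q\ge cLM^{-\min\{1,m/q\}}$.

In both cases, (6) proves (a). The constants are uniform over $q\ge r+1$.

**Step 4: the case $q=r\ge2$.** We may assume $N\gamma_r\le\log L$, since otherwise (b) holds. Take $T_0=N/\log^2L$, and consider all mesh sizes $b=2^ib_0\le c_1T_0$ with $i\ge0$. There are at least $c\log L$ of them, and each satisfies (12).

By (11) and Markov's inequality, (II) has probability at most $C(T_0\gamma_r)^r\le1/4$. So (I) has probability at least $1/2$, and for each of these $b$,
$$\sum_T\frac bT\,\mathbb E\mathcal N_T\ge\frac{c_1}2.\tag{13}$$

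Put $t=t(b,T)=\kappa T/(2mnNb)$. A rough cell counted by $\mathcal N_T$ has a side on which $\sum X_e\ge2bt$. On that side, $\sum X_e\mathbb 1\{X_e\ge t\}\ge bt$. Averaging over the shift, and substituting $b^{-r}=C(Nt/T)^r$, gives
$$\frac bT\,\mathbb E\mathcal N_T\le\frac{Cb^{-r}}{Tt}\sum_{|e|\le3T}\mathbb E\big[X_e\mathbb 1\{X_e\ge t\}\big]\le\frac{C'N^r}{T^m}\sum_{|e|\le3T}\mathbb E\big[t^{r-1}X_e\mathbb 1\{X_e\ge t\}\big].$$

For fixed $T$, the values $t(b,T)$ form a geometric sequence with ratio $1/2$. Since $r\ge2$,
$$\sum_bt^{r-1}\mathbb 1\{X_e\ge t\}\le2X_e^{r-1}.$$
By (10), the sum over $b$ of $\frac bT\mathbb E\mathcal N_T$ is therefore at most $C(N\gamma_r)^r$. Only $O(\log\log L)$ dyadic values $T$ lie in $[T_0,N]$. Summing (13) over $b$ gives $\log L\lesssim(N\gamma_r)^r\log\log L$, which is (b). □

## C Proofs for Section 3

Fix neighbors $S,S'$. Primes denote quantities computed from $S'$ with the same seed.

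### C.1 Proof of Theorem 3

**Sparsity and risk.** Only coordinates with $X_j>X_{(k+1)}$ are used, so the output is $k$-sparse. Its entries are $\pi_j\bar z_j$ with $\pi_j\in[0,1]$, so it lies in $\mathcal W$. If $X_{(\bar k+1)}=0$, the output is $\bar z$ and (5) holds.

Otherwise, let $I$ index the $\bar k$ largest scores, and put $\chi=X_{(\bar k+1)}$. We have $\pi_j=1$ on $I$, and $\pi_j\ge\rho$ at the index with score $\chi$. Therefore
$$2(R_S(0)-R_S(A(S)))=\sum_j(2\pi_j-\pi_j^2)\bar z_j^2\ge\sum_{j\in I}\bar z_j^2+\frac{\rho\chi^2}{(1+\nu)^2}.$$
On $I$ we have $|\bar z_j|\ge\chi/(1+\nu)$, and off $I$ we have $|\bar z_j|\le\chi$. Thus any set $J$ of size $\bar k$ satisfies
$$\sum_{j\in J}\bar z_j^2-\sum_{j\in I}\bar z_j^2\le\bar k\chi^2\,\frac{(1+\nu)^2-1}{(1+\nu)^2}\le\frac{\rho\chi^2}{(1+\nu)^2}.$$
These two displays prove (5).

**Stability.** The sample mean, the scores and their order statistics each change by at most $h=3/N$. Fix $i\in\{\bar k,\bar k+1\}$, and put $D=X_{(i)}-X_{(k+1)}$. Then
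$$|\pi_j^i-(\pi_j^i)'|\le\min\{1,4h/D\}.$$
This is trivial if $D\le4h$, and otherwise it follows from Lemma 2(a).

The two weights differ for at most $2k$ indices $j$. For each such index, one of the weights is below $1$, so $|\bar z_j|\le X_j\le X_{(i)}+2h$. Hence
$$\|w^i-(w^i)'\|\le h+\sqrt{2k}\,(X_{(i)}+2h)\min\{1,4h/D\}.$$
Whether $X_{(i)}=0$ depends only on $S$, and in that case the bound is $O(h)$. Otherwise it is at most $ChX_{(i)}/D$.

Suppose $D\le uX_{(i)}$ with $u\le1/2$. Then, for some $j_0$ with $X_{j_0}>0$, there are $k+1-i$ other scores in $[(1-u)X_{j_0},X_{j_0}]$. Take a union bound over these indices, condition on $\xi_{j_0}$, and apply Lemma 2(b). This gives
$$\mathbb P(D\le uX_{(i)})\lesssim(u/\rho)^{k+1-i},$$
which also holds trivially for $u>1/2$. By Lemma 2(c), the $L_q$-norm of $\|w^i-(w^i)'\|$ is $O(\Phi_{k+1-i,q}(\rho N))$.

The two values of $k+1-i$ are $r+1$ and $r$, so the triangle inequality gives the stated bound. The rates are immediate for $q\le r$. For $q>r$ they follow from (6) with $L=N$. □

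### C.2 Proof of Theorem 4

Write $s_{IJ}=\psi(D_{IJ},F_J-F_I)$, where $\psi(D,y)=(D-y_+/D)_+$ and $\psi(0,y)=0$. This function takes values in $[0,D]$ and is $2$-Lipschitz in $D$. It is nonincreasing and $(1/D)$-Lipschitz in $y$.

If $s_{IJ}>0$, strong convexity gives, for $0\le t\le D_{IJ}$,
$$2R_S\Big(w_I+t\,\frac{w_J-w_I}{D_{IJ}}\Big)\le F_I-ts_{IJ}+t^2.\tag{14}$$

Let $I$ attain the minimum that defines $\sigma$. Then $D_{I*}=s_{I*}\le\sigma$. Since $F_*\le F_I$, we get $s_{*J}\le s_{IJ}+2D_{I*}$. Hence, for every $J$,
$$s_{*J}\le3\sigma,\qquad D_{*J}\le3\sigma+\sqrt{E_J}.\tag{15}$$
The second bound holds because $s_{*J}\ge D_{*J}-\sqrt{E_J}$.

When $\sigma>0$, call a pair of items *active* if its score $\tilde\phi$ exceeds $\tau$. We have $x(*^{\rm c})=1$, and some $J$ has $s_{*J}\ge\sigma$ and thus $x(J^{\rm h})=1/8$. So $H_{(1)}\ge\max\phi\ge1/8$. Since $\phi\le\tilde\phi\le2\phi$, every active pair satisfies
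$$\phi(i,j)>\tfrac14\max\phi\ge\tfrac1{32}.\tag{16}$$

**Lemma 6.** *The point $v$ of every active pair satisfies $2R_S(v)\le F_*$ and $\|v-w_*\|\le4\sigma$.*

*Proof.* A core $I^{\rm c}$ of positive weight has $E_I\le\zeta^2\sigma^2$. By (15), $D_{*I}\le(3+\zeta)\sigma$. This gives the distance bound for both kinds of pair.

For two cores, (16) gives $D_{IJ}\ge\lambda\sigma/32=2\zeta\sigma$. Strong convexity then gives
$$2R_S(v)\le F_*+\zeta^2\sigma^2-D_{IJ}^2/4\le F_*.$$

Now let $(I^{\rm c},J^{\rm h})$ be active, and let $I_0$ attain the maximum in the definition of $x(J^{\rm h})$. Then $x(I_0^{\rm c})\ge8x(J^{\rm h})>0$ and $D_{I_0J}\ge s_{I_0J}>\sigma/2$. If $\varrho(I^{\rm c},I_0^{\rm c})=1$, then (16) gives
$$\phi(I^{\rm c},I_0^{\rm c})\ge8\phi(I^{\rm c},J^{\rm h})>2\max\phi,$$
which is impossible. Hence $D_{II_0}\le K\lambda\sigma=\sigma/16$. Also $|F_I-F_{I_0}|\le\zeta^2\sigma^2$. The Lipschitz bounds on $\psi$ give
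$$s_{IJ}\ge s_{I_0J}-2\zeta^2\sigma-\sigma/8\ge\sigma/4.$$
Applying (14) with $t=\sigma/8$ yields $2R_S(v)\le F_*+\zeta^2\sigma^2-\sigma^2/64\le F_*$. □

**Lemma 7.** *If $\sigma>0$, then $\mathbb P(H_{(1)}-\tau\le t)\lesssim t^r$ for all $t>0$.*

*Proof.* The function $\varrho$ satisfies the ultrametric inequality. Therefore any four items satisfy
$$\varrho(i,j)\varrho(i_1,i_2)\le\max\{\varrho(i,i_1)\varrho(j,i_2),\ \varrho(i,i_2)\varrho(j,i_1)\}.\tag{17}$$
To see this, assume by symmetry that $\varrho(i,i_1)$ is the smallest of the four distances on the right. Then $\varrho(i,j)\le\varrho(j,i_1)$ and $\varrho(i_1,i_2)\le\varrho(i,i_2)$.

Inequality (17) also holds for $\tilde\phi$, because all three products carry the same item weights. If $(i_1,i_2)$ maximizes $\tilde\phi$, it follows that
$$H_i=\max\{\tilde\phi(i,i_1),\tilde\phi(i,i_2)\}\quad\text{for every item }i.$$

It suffices to treat $t<1/16$. Since $H_{(1)}\ge1/8$, the event $H_{(1)}-\tau\le t$ then forces $H_{(m+1)}\ge(1-8t)H_{(1)}$. So there are a pair $(i_1,i_2)$ of positive score and $m-1=r$ further items $i$ with
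$$(1-8t)\,\tilde\phi(i_1,i_2)\le\max\{\tilde\phi(i,i_1),\tilde\phi(i,i_2)\}\le\tilde\phi(i_1,i_2).$$
Fix these items and condition on $\xi_{i_1},\xi_{i_2}$. Each middle term is a fixed multiple of its own variable $\xi_i$. Independence, Lemma 2(b) and a union bound over the items finish the proof. □

*Proof of Theorem 4.* Suppose first that $\sigma>0$. By Lemma 7, an active pair exists almost surely. Every item in an active pair has $H_i>H_{(m+1)}$, so at most $m$ items are used. The output is thus a convex combination of at most $m$ vectors $w_J$, and it is $k$-sparse. Lemma 6 and convexity give (5) and $\|A(S)-w_*\|\le4\sigma$. These conclusions are immediate when $\sigma=0$.

For stability, put $h=6/N$. The function $\varphi=R_{S'}-R_S$ is $h$-Lipschitz. Strong convexity and optimality give
$$\|w_J-w_J'\|^2\le\varphi(w_J)-\varphi(w_J'),\qquad2\varphi(w_J')\le F_J'-F_J\le2\varphi(w_J).$$
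Consequently $\|w_J-w_J'\|\le h$, the distances $D$ and $D^\circ$ change by at most $2h$, and
$$|(F_J'-F_I')-(F_J-F_I)|\le2h(D_{IJ}+h).\tag{18}$$

It follows that $|s_{IJ}-s_{IJ}'|\le8h$. If $D_{IJ}\ge h$, this comes from (18) and the Lipschitz bounds on $\psi$. Otherwise both values lie in $[0,3h]$. In particular, $|\sigma-\sigma'|\le8h$.

Let $*'$ be the optimal support for $S'$. By (15), $D'_{**'}=s'_{**'}\le3\sigma+8h$. Thus
$$\|w_*-w'_{*'}\|\le3\sigma+9h.\tag{19}$$
If $\sigma\le16h$, we conclude that $\|A(S)-A(S')\|\le4\sigma+4\sigma'+3\sigma+9h\lesssim h$.

Now suppose $\sigma>16h$, so that $\sigma'\in[\sigma/2,3\sigma/2]$. If $J^{\rm c}$ has positive weight for either sample, then (15) and (19) give $D_{*J},D_{*'J}\lesssim\sigma$. For both samples, $E_J$ is the maximum of $F_J-F_I$ over $I\in\{*,*'\}$. So (18) gives $|E_J-E_J'|\lesssim h\sigma$.

By Lemma 2(a), all item weights and all values of $\varrho$ therefore change by $O(h/\sigma)$. The same then holds for $\tilde\phi$ and $\tau$. Before normalization, the pair weights for $S$ sum to at least $H_{(1)}-\tau$. The normalized weights $\pi_e,\pi_e'$ of the pairs $e$ thus satisfy
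$$\sum_e|\pi_e-\pi_e'|\lesssim\frac h{\sigma(H_{(1)}-\tau)}.$$

Each point $v_e$ changes by $O(h)$. By Lemma 6 and (19), $\|v_e-w_*\|\lesssim\sigma$ whenever $e$ is active for either sample. Write
$$A(S)-A(S')=\sum_e(\pi_e-\pi_e')(v_e-w_*)+\sum_e\pi_e'(v_e-v_e').$$
Since $H_{(1)}-\tau\le1$, this gives $\|A(S)-A(S')\|\lesssim h/(H_{(1)}-\tau)$. Lemma 7 and Lemma 2(c) now yield $\bar\gamma_q\lesssim\Phi_{r,q}(N)$. □

## D Other Related Work

**Stability of sparse learning.** Yuan & Li (2022) prove that iterative hard thresholding has a stable support when the population iterates keep a gap at the threshold. Our lower bounds concern the distribution-uniform setting, where such gaps can close. The weights in Algorithm 1 are a randomized, order-statistic variant of firm shrinkage (Gao & Bruce, 1997).

**Topology and stability.** Borsuk–Ulam and Sperner arguments have been used to limit replicable learning and rounding (Chase et al., 2023; Vander Woude et al., 2023). Those results concern list sizes and the probability of repeating an output, whereas ours concern moments of the change caused by one example. The link between the codimension of a singularity and the integrability of a gradient is classical for Sobolev maps (Bethuel, 1991). Averaging over the location of a singularity goes back to Federer & Fleming (1960). Both ideas guided our arguments.

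**Ingredients of Algorithm 2.** Gaining from strong convexity by mixing two candidates is the idea behind the star estimator of Audibert (2007). The distance $D^\circ$ is the single-linkage ultrametric, whose stability is studied by Carlsson & Mémoli (2010). Inequality (17) is the exchange inequality of a rank-two valuated matroid (Dress & Wenzel, 1992). It is the reason one additional support, rather than one additional pair, buys one more moment.
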